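\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\iFF}{\Leftrightarrow}
\newcommand{\cU}{\mathbin{\mathcal{U}}}
\newcommand{\cS}{\mathbin{\mathcal{S}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Snc}{\mathbin{\mathbf{S}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\sem}[1]{\lVert #1\rVert}
\newcommand{\suf}{\mathit{suf}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\ev}{\mathtt{event}}
\newcommand{\tm}{\mathtt{time}}
\newcommand{\dl}{\mathtt{delay}}

\title{A Short Proof of the Reduction from MITL to CLTL-over-clocks}
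\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bersani, Rossi and San Pietro showed that a MITL formula $\phi$, interpreted over finitely variable signals, can be translated into an equisatisfiable formula of Constraint LTL over clocks of size $O(|\phi|K)$, where $K$ bounds the constants of $\phi$. We give a short, self-contained proof of this result by means of a different translation. Once time is cut into blocks of suitable length, a bounded ``eventually'' becomes the disjunction of two untimed formulae, each shifted by a constant and each monotone within a block. The only timed component of the encoding is therefore a delay line. The proof covers all interval types, all finitely variable signals and the past operators.
\end{abstract}

\section{Introduction}\label{sec-intro}

Requirements on real-time systems often concern signals that may change at any real instant. Metric Interval Temporal Logic (MITL) is a standard language for such requirements, and its satisfiability problem is EXPSPACE-complete~\cite{AFH96}. Bersani, Rossi and San Pietro~\cite{BRS13,BRS15} brought this problem within reach of SMT solvers. They reduced it, over finitely variable signals, to the satisfiability of Constraint LTL over clocks (CLTL-oc), a decidable logic with discrete positions~\cite{BRS16}.

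Their encoding relates the edges of a metric subformula to the edges of its argument. It needs separate formulae for rising edges, falling edges and isolated points, special clauses for the origin, and variants for the different kinds of interval. Such distinctions are delicate: Roohi and Viswanathan~\cite{RV18} found and repaired an error involving endpoints in the original procedure of~\cite{AFH96}.

Several other constructions are known. Hirshfeld and Rabinovich~\cite{HR05} reduce metric operators to timer formulae. The recent method of Bouyer, Srivathsan and Vishwanath~\cite{BSV26} merges pending obligations, and applies to timed words rather than signals. For signals, the simplest treatment we know is that of Ferr\`ere, Maler, Ni\v{c}kovi\'c and Pnueli~\cite{FMNP19}, which develops~\cite{MNP06}. It removes nonzero lower bounds by nesting modalities, and then builds and verifies a timed tester for each remaining modality. The outcome is a timed automaton, which would still have to be expressed in CLTL-oc.

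This paper obtains the reduction from one identity and one timed component. Suppose that we ask whether $\psi$ occurs in a sliding window of length $c$. Cut time into fixed blocks of the same length. The window then consists of a suffix of one block and a prefix of the next. Given the block boundaries, ``$\psi$ occurs later in this block'' and ``$\psi$ occurred earlier in this block'' are untimed properties, and each changes at most once inside a block. It remains to shift these two signals by constants. A delay line does this by copying values, so it never has to classify an edge or measure a gap between occurrences of $\psi$. A closed endpoint costs one disjunct, and the past operators use the same delay line with its arguments exchanged.

Theorem~1 of~\cite{BRS13} is phrased in terms of the formula constructed there. We replace that formula rather than analyse it. Our reduction has the same source logic, target logic and asymptotic size bounds. It applies both to the left-closed right-open signals of that theorem and to the general finitely variable signals of~\cite[Sect.~4]{BRS13}.

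The ingredients have precedents. The prefix--suffix decomposition is the idea behind the running-maximum algorithm of van Herk~\cite{vH92} and of Gil and Werman~\cite{GW93}. Auxiliary marks at integer times are used to eliminate metric modalities over timed words in~\cite{MKP14,KMMP21}. Recording boundedly many changes in reusable clocks goes back to~\cite{AFH96,MNP06}, and exact delays under bounded variability are handled in~\cite{NP10}. The representation of signals by pairs of propositions, and the treatment of untimed operators, follow~\cite{BRS13}. Our contribution is to combine these ideas so that the analysis of edges disappears.

Sect.~\ref{sec-lang} recalls the two logics. Sect.~\ref{sec-red} gives the reduction, proves it correct and bounds its size. Sect.~\ref{sec-gen} adds the metric past operators, and Sect.~\ref{sec-concl} concludes.

\section{Languages}\label{sec-lang}

Let $\Rp=[0,\infty)$. The \emph{events} of a set $A\subseteq\Rp$ are $0$ and the boundary points $t>0$ of $A$. Membership in $A$ is constant on every interval that contains no event. The set $A$ is \emph{finitely variable} if every bounded interval contains finitely many of its events.

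Fix a finite nonempty set $AP$ of propositions. A \emph{signal} is a map $M:\Rp\to2^{AP}$ such that $\{t : p\in M(t)\}$ is finitely variable for each $p\in AP$. It is \emph{left-closed right-open} (l.c.r.o.) if for every $t$ it is constant on some interval $[t,t+\varepsilon)$ with $\varepsilon>0$.

MITL formulae are generated by
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \phi\cU_I\phi .
\]
Here $I$ is $\langle a,b\rangle$ or $\langle a,\infty)$, with $a<b$ in $\Nat$, and each angle bracket may be open or closed. We have $M,t\models p$ iff $p\in M(t)$, and the connectives have their usual meaning. ``Until'' and its past counterpart ``since'' are defined by
\begin{align*}
M,t\models\gamma\cU_I\psi &\iff \psi\text{ holds at some }t'\text{ with }t'-t\in I\text{, and }\gamma\text{ holds on }(t,t'),\\
M,t\models\gamma\cS_I\psi &\iff \psi\text{ holds at some }t'\ge0\text{ with }t-t'\in I\text{, and }\gamma\text{ holds on }(t',t).
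\end{align*}
We call $t'$ a \emph{witness}, and omit the subscript $I=(0,\infty)$. As usual, $\cF_I\psi=\top\cU_I\psi$ and $\cG_I\psi=\neg\cF_I\neg\psi$. Put $\sem{\theta}_M=\{t : M,t\models\theta\}$. Two formulae are equivalent ($\equiv$) if these sets coincide for every $M$. A \emph{model} of $\phi$ is a signal $M$ with $M,0\models\phi$.

CLTL-oc is LTL with past, extended with constraints on clocks. We need only the fragment
\[
\alpha ::= q \mid x<n \mid x=n \mid x>n \mid \neg\alpha \mid \alpha\wedge\alpha \mid \X\alpha \mid \Y\alpha \mid \alpha\U\alpha \mid \alpha\Snc\alpha ,
\]
where $q$ is a proposition, $x$ a clock and $n\in\Nat$. An \emph{interpretation} gives each position $i\in\Nat$ a set of propositions, a value $\sigma(i,x)\in\Rp$ for every clock, and a delay $\delta(i)>0$, subject to
\[
\sigma(i+1,x)\in\{0,\ \sigma(i,x)+\delta(i)\}.
\]
Initial clock values are arbitrary. A clock is \emph{reset} wherever its value is $0$. The \emph{sampling instants} are $t_0=0$ and $t_{i+1}=t_i+\delta(i)$.

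The bold operators have their LTL meaning on positions. In particular, $\U$ and $\Snc$ are non-strict, $\Y\alpha$ is false at position $0$, $\F\alpha=\top\U\alpha$ and $\G\alpha=\neg\F\neg\alpha$. An interpretation \emph{satisfies} $\alpha$, or is a model of it, if $\alpha$ holds at position $0$. In both logics, a formula is \emph{satisfiable} if it has a model, and its size $|\cdot|$ is the number of its distinct subformulae.

\section{Reduction to CLTL-over-clocks}\label{sec-red}

We first confine the metric constraints to operators $\cF_I$ with $I$ bounded. Equivalences of the following kind are standard~\cite{DT04,MNP06,FMNP19}.

\begin{lemma}\label{lem-until}
Let $I=\langle a,b\rangle$ and $J=\langle a,\infty)$ have the same left bracket. Let $\eta$ be $\gamma\wedge(\gamma\cU\psi)$, with $\psi$ added as a disjunct if $a\in J$. Then
\begin{align}
\gamma\cU_I\psi &\equiv (\gamma\cU_J\psi)\wedge\cF_I\psi, \label{eq-u1}\\
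\gamma\cU_{[0,\infty)}\psi &\equiv \psi\vee(\gamma\cU\psi), \label{eq-u2}\\
\gamma\cU_J\psi &\equiv \cG_{(0,a)}\gamma\wedge\cG_{(0,a]}\eta \qquad\text{if }a>0. \label{eq-u3}
\end{align}
\end{lemma}

\begin{proof}
In~\eqref{eq-u1}, a witness for the left side serves for both conjuncts. Conversely, the earlier of the witnesses for the two conjuncts serves for the left side. Equivalence~\eqref{eq-u2} separates the cases $t'=t$ and $t'>t$. The left side of~\eqref{eq-u3} holds at $t$ iff $\gamma$ holds on $(t,t+a)$ and $\eta$ holds at $t+a$. In that case its witness also makes $\eta$ true throughout $(t,t+a)$.
\end{proof}

For an integer $c\ge1$, the \emph{$c$-blocks} are the intervals $[nc,(n+1)c)$ with $n\in\Nat$. A formula is \emph{$c$-monotone} if, in every signal, its truth value is nondecreasing or nonincreasing on each $c$-block. We add to the language the \emph{ticks} $\tau_c$ and, for $d\in\Nat$, the \emph{shifts} $\cF_{=d}$:
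\[
M,t\models\tau_c\iff t\in c\Nat,\qquad\qquad M,t\models\cF_{=d}\chi\iff M,t+d\models\chi .
\]
We identify $\cF_{=0}\chi$ with $\chi$. The whole construction rests on the next identity, shown in Figure~\ref{fig-window}.

\begin{lemma}\label{lem-window}
Let $I=\langle a,b\rangle$ and $c=b-a$. Put
\[
\suf=(\neg\tau_c)\cU(\psi\wedge\neg\tau_c),\qquad\qquad \pre=\neg\tau_c\wedge\big((\neg\tau_c)\cS\psi\big),
\]
and add $\psi$ as a disjunct to $\suf$ if $a\in I$, and to $\pre$ if $b\in I$. Then $\suf$ and $\pre$ are $c$-monotone, and
\begin{equation}\label{eq-window}
\cF_I\psi\equiv\cF_{=a}\,\suf\ \vee\ \cF_{=b}\,\pre .
\end{equation}
\end{lemma}

\begin{proof}
Below, angle brackets are those of $I$. Let $s\in[nc,(n+1)c)$. Then $\suf$ holds at $s$ iff $\psi$ holds somewhere in $\langle s,(n+1)c)$, and $\pre$ holds at $s$ iff $\psi$ holds somewhere in $[nc,s\rangle$. As $s$ moves through the block, the first interval shrinks and the second grows, which gives monotonicity. If $t+a$ lies in this block, then $t+b$ lies in the next one, and
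\[
t+I=\langle t+a,(n+1)c)\ \cup\ [(n+1)c,t+b\rangle. \qedhere
\]
\end{proof}

\begin{figure}[ht]\centering
\begin{tikzpicture}
\draw[->] (-0.5,0) -- (8.8,0);
\foreach \x in {0,4,8} \draw (\x,-0.12) -- (\x,0.12);
\node[below] at (0,-0.12) {\small $nc$};
\node[below] at (4,-0.12) {\small $(n+1)c$};
\node[below] at (8,-0.12) {\small $(n+2)c$};
\draw[very thick] (2,0.6) -- (6,0.6);
\draw[dashed] (2,0) -- (2,0.6);
\draw[dashed] (6,0) -- (6,0.6);
\draw[dashed] (4,0) -- (4,1.1);
\node[below] at (2,-0.12) {\small $t+a$};
\node[below] at (6,-0.12) {\small $t+b$};
\node[above] at (3,0.6) {\small $\suf$};
\node[above] at (5,0.6) {\small $\pre$};
\end{tikzpicture}
\caption{The window $t+I$ is a suffix of one block followed by a prefix of the next.}\label{fig-window}
\end{figure}

Given a MITL formula $\phi$, rewrite each $\cU_I$ by Lemma~\ref{lem-until}, and then each resulting bounded $\cF$ (including those inside $\cG$) by Lemma~\ref{lem-window}. We obtain an equivalent formula $\hat\phi$ built from propositions, ticks, $\neg$, $\wedge$, $\cU$, $\cS$ and shifts $\cF_{=d}\chi$, where $d\ge1$ and $\chi$ is $c$-monotone for a known $c$. Each modality of $\phi$ contributes a bounded number of new subformulae, so $|\hat\phi|=O(|\phi|)$.

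\subsection{Clocks and Events}\label{sec-clocks}

Two clocks $z$ and $w$ control the progress of time through the formula
\[
\tm\ =\ (z=0)\wedge\X\G(z>0)\wedge\G\F(w=0)\wedge\G\F(w=1).
\]
In a model of $\tm$, the value of $z$ at position $i$ is $t_i$. Moreover $t_i\to\infty$, since at least one time unit passes between a position with $w=0$ and a later one with $w=1$. Conversely, let $T\subseteq\Rp$ contain $\Nat$ and have finitely many points in every bounded interval. Then $T$ is the set of sampling instants of a model of $\tm$: reset $z$ only at $0$, and $w$ at the even integers.

A \emph{track} $u$ is a pair of CLTL-oc propositions $u^\bullet,u^\circ$. In a model of $\tm$ it represents the set
\[
[u]\ =\ \{t_i : u^\bullet\text{ holds at }i\}\ \cup\ \bigcup\{(t_i,t_{i+1}) : u^\circ\text{ holds at }i\}.
\]
The sets that can be represented in this way are exactly those whose events are all sampling instants. The formula
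\[
\ev(u)\ =\ \neg\big((u^\bullet\iFF u^\circ)\wedge\Y(u^\circ\iFF\X u^\bullet)\big)
\]
holds at $i$ iff $t_i$ is an event of $[u]$. This includes $i=0$, where $\Y$ is false.

We now define the delay line. Let $u,v$ be tracks, possibly equal, and let $d,k\ge1$ be integers. Take fresh clocks $x_0,\dots,x_{k-1}$ and write
\[
N_j\alpha\ =\ \X\big((x_j>0)\U(x_j=d\wedge\alpha)\big).
\]
At a position $i$ where $x_j=0$, this says that $t_i+d$ is a sampling instant at which $\alpha$ holds, and that $x_j$ is not reset in $(t_i,t_i+d]$. Let $\dl_{d,k}(u,v)$ be the conjunction of
\begin{gather}
\ev(u)\ \Rightarrow\ \bigvee_{j<k}x_j=0, \label{eq-d1}\\
z>d\wedge\ev(v)\ \Rightarrow\ \bigvee_{j<k}x_j=d, \label{eq-d2}\\
\bigwedge_{j<k}\Big(x_j=0\ \Rightarrow\ N_j\top\wedge(u^\bullet\iFF N_jv^\bullet)\wedge(u^\circ\iFF N_jv^\circ)\Big). \label{eq-d3}
\end{gather}

\begin{lemma}\label{lem-delay}
In a model of $\tm$, consider the condition
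\begin{equation}\label{eq-shift}
t\in[u]\iff t+d\in[v]\qquad\text{for all }t\ge0 .
\end{equation}
\begin{itemize}
\item[(a)] If $\G\,\dl_{d,k}(u,v)$ is satisfied, then~\eqref{eq-shift} holds.
\item[(b)] Suppose that~\eqref{eq-shift} holds, that $d$ is a sampling instant, and that every closed interval of length $d$ contains at most $k$ events of $[u]$. Then the clocks $x_j$ can be given values so that $\G\,\dl_{d,k}(u,v)$ is satisfied.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $B=\{t\ge0 : t+d\in[v]\}$, and let $R$ be the set of sampling instants at which some $x_j$ is reset. By~\eqref{eq-d1}, $R$ contains every event of $[u]$, including $0$. If $t>0$ is an event of $B$, then $t+d$ is an event of $[v]$, so by~\eqref{eq-d2} some $x_j$ has value $d$ at time $t+d$. This value is smaller than the time elapsed since the origin, so $x_j$ was reset at time $t$. Thus $R$ also contains every event of $B$.

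Given $t\ge0$, let $r$ be the last element of $R$ with $r\le t$. By~\eqref{eq-d3}, the sets $[u]$ and $B$ agree at $r$ and immediately after $r$. Neither has an event in $(r,t]$, so they agree at $t$.

(b) Let $0=r_0<r_1<\cdots$ be the finite or infinite list of events of $[u]$. Reset $x_j$ exactly at the instants $r_n$ with $n\equiv j\pmod k$, and give $x_1,\dots,x_{k-1}$ the initial value $1$. Then~\eqref{eq-d1} holds everywhere. By hypothesis $r_{n+k}>r_n+d$ whenever $r_{n+k}$ exists, so the clock reset at $r_n$ is not reset again in $(r_n,r_n+d]$.

By~\eqref{eq-shift}, the events of $[v]$ greater than $d$ are exactly the numbers $r_n+d$ with $n\ge1$. This gives~\eqref{eq-d2}. These numbers are sampling instants, and so is $r_0+d=d$. Hence $N_j\top$ holds at every reset of $x_j$. The two equivalences in~\eqref{eq-d3} follow from~\eqref{eq-shift}, applied at $r_n$ and immediately after $r_n$.
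\end{proof}

\subsection{Semantics of the Modalities}\label{sec-modalities}

Let $\Theta$ consist of $AP$ and the subformulae of $\hat\phi$. Each $\theta\in\Theta$ receives a track, also written $\theta$, and a CLTL-oc formula $m(\theta)$, given in Table~\ref{tab-m}. Each delay line has its own clocks $x_j$.

\begin{table}[ht]
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l}
\theta & m(\theta)\\ \hline
p & \top\\
\neg\psi & (\theta^\bullet\iFF\neg\psi^\bullet)\wedge(\theta^\circ\iFF\neg\psi^\circ)\\
\gamma\wedge\psi & \big(\theta^\bullet\iFF(\gamma^\bullet\wedge\psi^\bullet)\big)\wedge\big(\theta^\circ\iFF(\gamma^\circ\wedge\psi^\circ)\big)\\
\gamma\cU\psi & (\theta^\bullet\iFF\theta^\circ)\wedge\Big(\theta^\circ\iFF\big((\gamma^\circ\wedge\X\gamma^\bullet)\U(\gamma^\circ\wedge(\psi^\circ\vee\X\psi^\bullet))\big)\Big)\\
\gamma\cS\psi & (\theta^\bullet\iFF\Y\theta^\circ)\wedge\Big(\theta^\circ\iFF\big((\gamma^\circ\wedge\gamma^\bullet)\Snc(\gamma^\circ\wedge(\psi^\circ\vee\psi^\bullet))\big)\Big)\\
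\tau_c & \dl_{c,2}(\theta,\theta)\wedge\Big(z<c\Rightarrow\big((\theta^\bullet\iFF z=0)\wedge\neg\theta^\circ\big)\Big)\\
\cF_{=d}\chi & \dl_{d,k}(\theta,\chi),\quad\text{where $\chi$ is $c$-monotone and }k=2\lceil d/c\rceil+3
\end{array}
\]
\caption{The encoding.}\label{tab-m}
\end{table}

\begin{lemma}\label{lem-untimed}
Let $\theta$ have main operator $\neg$, $\wedge$, $\cU$ or $\cS$. Take a signal $M$ and a model of $\tm$ in which $[\xi]=\sem{\xi}_M$ for each operand $\xi$ of $\theta$. Then all events of $\sem{\theta}_M$ are sampling instants, and $\G\,m(\theta)$ is satisfied iff $[\theta]=\sem{\theta}_M$.
\end{lemma}

\begin{proof}
The Boolean cases are immediate.

Let $\theta=\gamma\cU\psi$ and $t\in[t_i,t_{i+1})$. Any witness lies in some $(t_j,t_{j+1}]$ with $j\ge i$. This interval contains a witness iff $\gamma^\circ$ holds at $i,\dots,j$, $\gamma^\bullet$ holds at $i+1,\dots,j$, and $\psi^\circ\vee\X\psi^\bullet$ holds at $j$. So throughout $[t_i,t_{i+1})$ the value of $\theta$ is that of the $\U$-formula of Table~\ref{tab-m} at position $i$. Both claims follow.

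Let $\theta=\gamma\cS\psi$ and $t\in(t_i,t_{i+1}]$. Any witness lies in some $[t_j,t_{j+1})$ with $j\le i$. This interval contains a witness iff $\gamma^\circ$ holds at $j,\dots,i$, $\gamma^\bullet$ holds at $j+1,\dots,i$, and $\psi^\circ\vee\psi^\bullet$ holds at $j$. So throughout $(t_i,t_{i+1}]$ the value of $\theta$ is that of the $\Snc$-formula at position $i$. Since $\theta$ is false at time $0$, both claims follow again.
\end{proof}

\subsection{Correctness}\label{sec-correct}

Let
\[
\Phi\ =\ \tm\wedge\bigwedge_{\theta\in\Theta}\G\,m(\theta).
\]
Every model of $\Phi$ \emph{represents} a signal, namely $M(t)=\{p\in AP : t\in[p]\}$. It is finitely variable because $t_i\to\infty$.

\begin{lemma}\label{lem-complete}
Every signal $M$ is represented by a model of $\Phi$.
\end{lemma}

\begin{proof}
We first check, by induction, that $\sem{\theta}_M$ is finitely variable for each $\theta\in\Theta$. This is clear for propositions and ticks. The nonzero events of $\sem{\cF_{=d}\chi}_M$ are the numbers $e-d$, where $e>d$ is an event of $\sem{\chi}_M$. For the other operators, apply Lemma~\ref{lem-untimed}, sampling at $\Nat$ and at the events of the operands.

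Now take a model of $\tm$ whose sampling instants are $\Nat$ and the events of all the sets $\sem{\theta}_M$. Choose the tracks so that $[\theta]=\sem{\theta}_M$ for every $\theta\in\Theta$. By Lemma~\ref{lem-untimed}, only ticks and shifts remain to be checked. The second conjunct of $m(\tau_c)$ clearly holds. For every delay line, condition~\eqref{eq-shift} holds and the delay, being an integer, is a sampling instant. By Lemma~\ref{lem-delay}(b) it suffices to count events.

A closed interval of length $c$ contains at most two events of $[\tau_c]=c\Nat$. If $\chi$ is $c$-monotone, then $[\chi]$ has at most two events in each $c$-block: the left endpoint and one interior point. A closed interval of length $d$ meets at most $\lceil d/c\rceil+1$ blocks. So every such interval contains at most $2\lceil d/c\rceil+2$ events of $[\chi]$. Shifting by $d$ and allowing for the origin, we get at most $2\lceil d/c\rceil+3$ events of $[\cF_{=d}\chi]$ in every such interval.
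\end{proof}

\begin{lemma}\label{lem-sound}
If a model of $\Phi$ represents $M$, then $[\theta]=\sem{\theta}_M$ for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
We use induction on $\theta$. For propositions this is the definition of $M$. Lemma~\ref{lem-untimed} covers $\neg$, $\wedge$, $\cU$ and $\cS$, and Lemma~\ref{lem-delay}(a) covers shifts. For $\theta=\tau_c$, the second conjunct of $m(\theta)$ gives $[\theta]\cap[0,c)=\{0\}$. By Lemma~\ref{lem-delay}(a) the set $[\theta]$ has period $c$, so it equals $c\Nat$.
\end{proof}

We can now state the reduction.

\begin{theorem}\label{thm-main}
A MITL formula $\phi$ is satisfiable over finitely variable signals if and only if the CLTL-oc formula
\begin{equation}\label{eq-main}
\hat\phi^{\bullet}\ \wedge\ \tm\ \wedge\ \bigwedge_{\theta\in\Theta}\G\,m(\theta)
\end{equation}
is satisfiable. More precisely, the signals represented by the models of~\eqref{eq-main} are exactly the models of $\phi$. The same statements hold for l.c.r.o.\ signals if $\bigwedge_{p\in AP}\G(p^\bullet\iFF p^\circ)$ is conjoined to~\eqref{eq-main}.
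\end{theorem}

\begin{proof}
By Lemma~\ref{lem-complete}, every signal $M$ is represented by a model of $\Phi$. By Lemma~\ref{lem-sound} and $\hat\phi\equiv\phi$, any model of $\Phi$ that represents $M$ satisfies $\hat\phi^\bullet$ iff $M,0\models\phi$. Finally, a represented signal is l.c.r.o.\ iff $p^\bullet\iFF p^\circ$ holds at all positions for all $p\in AP$.
\end{proof}

\subsection{Complexity}\label{sec-complexity}

Assume that every proposition of $AP$ occurs in $\phi$, and let $K\ge1$ bound the constants of $\phi$. Let $\rho$ be the maximum of $\lceil b/(b-a)\rceil$ over the bounded intervals $\langle a,b\rangle$ of $\phi$, with $\rho=1$ if there are none. Then $\rho\le K$.

In a shift produced by Lemmas~\ref{lem-until} and~\ref{lem-window}, the pair $(d,c)$ is $(a,b-a)$, $(b,b-a)$ or $(a,a)$. Hence every delay line has $k\le2\rho+3$ clocks and size $O(k)$. All other parts of Table~\ref{tab-m} have constant size. Formula~\eqref{eq-main} therefore has size $O(|\phi|\rho)$, which is $O(|\phi|K)$. Its constants are at most $K$, and it can be computed in time polynomial in $|\phi|$, $\rho$ and $\log K$. If every interval of $\phi$ starts at $0$ or is unbounded, then $\rho=1$ and the size is $O(|\phi|)$.

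These are the size bounds of~\cite[Sect.~3.4]{BRS13}, and they have the same consequences. Satisfiability of CLTL-oc, with constants written in binary, is in PSPACE~\cite{BRS16}; we use this fact only here. The reduction thus decides MITL satisfiability over finitely variable signals in EXPSPACE. It does so in PSPACE when all intervals start at $0$ or are unbounded, and more generally when $\rho$ is polynomially bounded (compare~\cite{RV18}).

\section{Generalized translation}\label{sec-gen}

Sect.~\ref{sec-red} already covers finitely variable signals of any shape, so it remains to allow $\cS_I$ in the input formula. Put $\cP_I\psi=\top\cS_I\psi$ and $\cH_I\psi=\neg\cP_I\neg\psi$. The \emph{backward shift} $\cP_{=d}\chi$ holds at $t$ iff $t\ge d$ and $\chi$ holds at $t-d$. We identify $\cP_{=0}\chi$ with $\chi$.

\begin{lemma}\label{lem-past}
Let $I$ and $J$ be as in Lemma~\ref{lem-until}. Equivalences~\eqref{eq-u1} and~\eqref{eq-u2} hold with $\cS,\cP$ in place of $\cU,\cF$. Moreover,
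\begin{align}
\gamma\cS_J\psi &\equiv \cH_{(0,a)}\gamma\wedge\cH_{(0,a]}\eta'\wedge\cP_{=a}\top\qquad\text{if }a>0, \label{eq-s3}\\
\cP_I\psi &\equiv \cP_{=b}\,\suf\ \vee\ \cP_{=a}\,\pre . \label{eq-pwindow}
\end{align}
Here $\eta'$ is $\gamma\wedge(\gamma\cS\psi)$, with $\psi$ added as a disjunct if $a\in J$. The formulae $\suf$ and $\pre$ are those of Lemma~\ref{lem-window}, except that $\psi$ is added to $\suf$ if $b\in I$, and to $\pre$ if $a\in I$.
\end{lemma}

\begin{proof}
The proofs of~\eqref{eq-u1} and~\eqref{eq-u2} apply with the order of time reversed. The same is true of the proof of~\eqref{eq-u3} when $t\ge a$, and both sides of~\eqref{eq-s3} are false when $t<a$.

For~\eqref{eq-pwindow} with $t\ge b$, split the window $t-I$ as in Lemma~\ref{lem-window}. If $a\le t<b$, the first disjunct is false and $t-a$ lies in the block $[0,c)$. Then $\pre$ holds at $t-a$ iff $\psi$ holds somewhere in $(t-I)\cap\Rp$. If $t<a$, both sides are false.
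\end{proof}

We build $\hat\phi$ using these equivalences as well. The formula $\top$ is $a$-monotone, so in every backward shift $\theta=\cP_{=d}\chi$ the argument is again $c$-monotone for a known $c$. With $k=2\lceil d/c\rceil+3$, put
\[
m(\theta)\ =\ \dl_{d,k}(\chi,\theta)\wedge\big(z<d\Rightarrow(\neg\theta^\bullet\wedge\neg\theta^\circ)\big).
\]

\begin{theorem}\label{thm-past}
Theorem~\ref{thm-main} and the bounds of Sect.~\ref{sec-complexity} also hold, over finitely variable signals, for MITL with both $\cU_I$ and $\cS_I$.
\end{theorem}

\begin{proof}
We add the case $\theta=\cP_{=d}\chi$ to Lemmas~\ref{lem-complete} and~\ref{lem-sound}.

In Lemma~\ref{lem-complete}, the set $\sem{\theta}_M=\sem{\chi}_M+d$ is finitely variable. The events of $[\chi]$ were counted there, so Lemma~\ref{lem-delay}(b) applies. The second conjunct of $m(\theta)$ holds because $d$ is a sampling instant and $\theta$ is false on $[0,d)$.

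In Lemma~\ref{lem-sound}, the second conjunct gives $[\theta]\cap[0,d)=\emptyset$. Lemma~\ref{lem-delay}(a) then gives $[\theta]=[\chi]+d=\sem{\theta}_M$.

The proof of Theorem~\ref{thm-main} now applies unchanged. The possible pairs $(d,c)$ are the same as before, and so are the bounds.
\end{proof}

\section{Conclusions}\label{sec-concl}

We have reduced MITL over finitely variable signals, with or without past operators, to CLTL-oc. The metric content of the proof lies in identity~\eqref{eq-window} and in the three clauses~\eqref{eq-d1}--\eqref{eq-d3}. The exclusion of punctual intervals is used for one purpose: it makes the block length $b-a$ positive, so that a delay line holds a bounded number of events.

The shorter proof costs a constant factor in clocks. For an interval $\langle a,b\rangle$ we use $4\lceil b/(b-a)\rceil+O(1)$ clocks, against $2\lceil b/(b-a)\rceil+O(1)$ in~\cite{BRS13}. The ticks also force positions at which the input signal does not change, which may increase the bound needed by a bounded satisfiability checker. We have not implemented the encoding and make no claim about its practical performance.

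\end{document}
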